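# A Short Proof of Global Consistency in Multiply Sectioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang showed that the operation CommunicateBelief makes the compiled form of a multiply sectioned Bayesian network (MSBN) globally consistent, although it spends only two local propagations on each message between subnets. His argument follows consistency through individual linkages and interprets the messages by means of I-maps.

We give a short, self-contained proof that needs neither device. Once the tables in each subnet and each interface are multiplied out, CommunicateBelief is exactly HUGIN propagation on the hypertree, so one induction serves both inside and between subnets. As in the original theorem, variables are finite, each linkage tree is derivable from both junction trees that it joins, and no initial consistency is assumed. Tables may be arbitrary nonnegative functions, with division by zero returning zero. The proof also gives the final value of every table.

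`keywords`: Bayesian networks, junction trees, linkage trees, distributed inference, global consistency.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) [12] divides a large probabilistic model into overlapping subnets arranged in a hypertree. For inference, each subnet is compiled into a junction tree (JT). Neighboring JTs exchange belief over several small sets of shared variables, called linkages.

Early methods propagated within the receiving JT after every linkage [12, 8]. Xiang [9] redesigned the messages so that two local propagations suffice for any number of linkages. His main result [9, Theorem 25] is that the resulting operation, CommunicateBelief, produces global consistency from any starting state. Xiang and Jensen [11] gave related algorithms based on Shafer-Shenoy and lazy propagation, with proofs omitted. The framework is treated at book length in [10].

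This paper gives a simpler proof of Xiang's theorem, for the same operations and the same structures. In particular, it keeps the requirement that a linkage tree be derivable from the JT at either end.

The ingredients are known. Proposition 5 below is the correctness theorem for HUGIN propagation [4, 2], and removing a leaf is a standard way to prove such results [3, 6]. The steps that construct a linkage tree are those of selective hypergraph reduction [7]. Their effect on marginals, Proposition 6, belongs to the theory of collapsibility [1, 5] and is also noted in [8]. The closest precedent for our update formula is [8, Theorem 4], which treats the older operation when both JTs are internally consistent. The analogy with HUGIN is stressed in [9] itself. Our contribution is to make that analogy an identity, valid from any starting state, and to use it as the proof. No cited result is assumed.

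Section 2 explains the idea, and Section 3 fixes definitions. Section 4 proves two propositions, from which Section 5 derives the theorem. Section 6 compares the proof with the earlier one, and Section 7 applies it to initialization.

## 2 One propagation at two levels

HUGIN propagation turns each table of a JT into a marginal of one fixed function. It does not matter how the tables are stored. We may therefore regard a whole subnet as one cluster, whose table happens to be stored as a JT. Likewise, we may regard a whole interface as one sepset, whose table happens to be stored as a product over linkages.

It then remains to check that the messages over the linkages multiply to the sender's marginal on the interface. Consistency between subnets never has to be tracked. It holds at the end because marginals of the same function agree.

## 3 Overview of the framework

There are finitely many variables, each with finitely many values. A *table* over a set $X$ of variables is a nonnegative function of their values. For $A\subseteq X$, the *marginal* $f^{\downarrow A}$ is obtained by summing out $X\setminus A$. Marginals may be taken in stages.

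We put $f/g=fg^{-1}$ with $0^{-1}=0$. This extends the usual convention $0/0=0$, and $(fg)^{-1}=f^{-1}g^{-1}$ always holds. For $f$ over $X$ and $g$ over $Y$,

$$(fg)^{\downarrow X}=f\,g^{\downarrow X\cap Y}, \tag{1}$$

$$f\,m/m=f\quad\text{whenever } m \text{ is a marginal of } f. \tag{2}$$

Equation (1) is distributivity. Equation (2) holds because $f$ vanishes wherever $m$ does.

**Definition 1** *A* `junction tree` *$T$ over $N$ is a tree of sets, called clusters, with union $N$, in which the clusters containing any given variable form a connected subtree. The sepset of a link is the intersection of its ends. When each cluster $C$ and each sepset $S$ (one per link) carries a table, the belief of $T$ is*

$$B_T=\prod_C B_C\Big/\prod_S B_S .$$

*We call $T$* `calibrated` *if $B_A=B_T^{\downarrow A}$ for every cluster or sepset $A$.*

A *pass* from a cluster $C$ to a neighbor $D$ over the sepset $S$ computes $m=B_C^{\downarrow S}$ and performs

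$$B_D\leftarrow B_D\,m/B_S,\qquad B_S\leftarrow m. \tag{3}$$

A *sweep* of a rooted JT makes one pass over each link towards the root, and then one pass over each link away from it. Within each phase, a cluster sends only after it has received all passes due to it in that phase. The operation UnifyBelief (HUGIN's CollectEvidence followed by DistributeEvidence) is a sweep.

The next three definitions restate those of [9].

**Definition 2** *Let $T$ be a JT over $N$ and let $I\subseteq N$. A* `linkage tree` *over $I$ derived from $T$ is a tree containing exactly the variables of $I$, obtained from $T$ by steps of two kinds:*

*(a) Delete a variable outside $I$ that lies in only one cluster.*

*(b) Merge a cluster $C$ into a neighbor $D\supseteq C$ by contracting their link.*

*Its clusters are called* `linkages`*. The* `host` *of a linkage in $T$ is any chosen cluster of $T$ containing it.*

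Each linkage tree is given a fixed root. The *peer* of a non-root linkage is the sepset joining it to its parent.

**Definition 3** *A* `linked junction forest of belief universes` *(LJFBU) consists of:*

- *a JT $H$, the hypertree, whose clusters are the subdomains $N_a$;*
- *for each $N_a$, a JT $T_a$ over $N_a$ with tables;*
- *for each link $\{N_a,N_b\}$ of $H$, a linkage tree $L$ over $I=N_a\cap N_b$, derivable from each of $T_a$ and $T_b$, with a stored table $B_l^*$ for each linkage $l$.*

*The belief of $L$ is $B_L=\prod_l B_l^*$. The* `joint system belief` *(JSB) is $\prod_a B_{T_a}\big/\prod_L B_L$.*

The hypertree of an MSBN is indeed a JT. By [9, Definition 2], each new subdomain is attached to one that contains all the variables it shares with earlier subdomains, and this keeps the occurrences of each variable connected. Derivability of $L$ from both ends is used in [9, proof of Proposition 9]. We return to it in Section 6.

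**Definition 4** *A JT is* `internally consistent` *if $B_C^{\downarrow S}=B_S$ for each sepset $S$ and each of its ends $C$. An LJFBU is* `globally consistent` *if every $T_a$ is internally consistent and $B_{T_a}^{\downarrow I}=B_L=B_{T_b}^{\downarrow I}$ on every link of $H$.*

In [9], agreement up to normalization is enough. We obtain equality.

## 4 Properties of junction trees and linkage trees

**Proposition 5** *For any initial tables, a sweep of a JT $T$ preserves $B_T$ and leaves $T$ calibrated.*

Proof:

Let $P$ be the initial value of $B_T$. We use induction on the number of clusters. For one cluster there is nothing to prove.

The first pass goes from a leaf $Y$ to its parent $D$, over a sepset $S$. The return pass from $D$ to $Y$ may be postponed to the end, since no later pass changes $B_D$ or involves $B_Y$ or $B_S$. The passes between these two form a sweep of the JT $T'=T-Y$. Its variable set $N'$ meets $Y$ in $S$.

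In terms of the initial tables, put

$$f=B_Y,\qquad g=B_{T'}/B_S,\qquad m=f^{\downarrow S},\qquad r=g^{\downarrow S}.$$

Then $P=fg$, and (1) gives

$$P^{\downarrow N'}=gm,\qquad P^{\downarrow Y}=fr,\qquad P^{\downarrow S}=mr .$$

The first pass makes $B_S=m$ and $B_{T'}=gm=P^{\downarrow N'}$. By induction, the sweep of $T'$ preserves $B_{T'}$ and turns every table of $T'$ into a marginal of $P$. The last pass therefore makes $B_S=P^{\downarrow S}=mr$ and, by (2), $B_Y=f\,mr/m=fr=P^{\downarrow Y}$. Finally, again by (2),

$$B_T=(gm)(fr)/(mr)=(f\,m/m)(g\,r/r)=P. \qquad\square$$

**Proposition 6** *Let $T$ be a calibrated JT with belief $P$, and let $L$ be a linkage tree over $I$ derived from $T$. Then*

$$P^{\downarrow I}=\prod_l P^{\downarrow l}\Big/\prod_q P^{\downarrow q},$$

*where $l$ ranges over the linkages of $L$ and $q$ over its sepsets.*

Proof:

Both steps of Definition 2 keep the occurrences of each variable connected, so every intermediate tree is a JT. Let $V$ be its current variable set. The identity $P^{\downarrow V}=\prod_C P^{\downarrow C}/\prod_S P^{\downarrow S}$ holds initially by calibration. We check that each step preserves it.

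In step (a), the deleted variable occurs in only one factor on the right, a numerator $P^{\downarrow C}$. Sum it out on both sides.

In step (b), the contracted link has sepset $C$, and $P^{\downarrow D}P^{\downarrow C}/P^{\downarrow C}=P^{\downarrow D}$ by (2). The other sepsets do not change: for any other neighbor $E$ of $C$ we have $E\cap D\subseteq C\subseteq D$, so $E\cap D=E\cap C$. $\square$

## 5 Inference operations

The following two operations restate Operations 15, 19 and 21–23 of [9].

**Operation 7 (UpdateBelief)** *To update $T_a$ from a neighbor $T_b$ through the linkage tree $L$:*

*(i) For each linkage $l$, let $\beta_l$ be the marginal on $l$ of its host table in $T_b$. Form the message $M_l=\beta_l/\beta_l^{\downarrow q}$ if $l$ has peer $q$, and $M_l=\beta_l$ if $l$ is the root. Multiply the host table of $l$ in $T_a$ by $M_l/B_l^*$, and then set $B_l^*\leftarrow M_l$.*

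*(ii) Perform UnifyBelief on $T_a$.*

Step (i) for a single linkage is called AbsorbThroughLinkage. In [9], the table on $q$ may be computed from either end of $q$. The choice is immaterial, because the sender turns out always to be calibrated.

**Operation 8 (CommunicateBelief)** *Choose a root of $H$, and call there first CollectBelief and then DistributeBelief.*

*CollectBelief at a JT without children performs UnifyBelief. At any other JT, it calls CollectBelief at each child and, when that call returns, updates the JT from that child.*

*DistributeBelief at a JT updates it from its parent, if it has one, and then calls DistributeBelief at each child.*

**Theorem 9** *Let $F$ be an LJFBU as in Definition 3, with arbitrary nonnegative tables and JSB $J$. After CommunicateBelief, $F$ is globally consistent. More precisely, the JSB is still $J$, and*

$$B_{T_a}=J^{\downarrow N_a},\qquad B_L=J^{\downarrow I},\qquad B_A=J^{\downarrow A} \tag{4}$$

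*for every $T_a$, every linkage tree $L$ with variable set $I$, and every cluster or sepset $A$ of any $T_a$.*

Proof:

Give each cluster $N_a$ of $H$ the table $B_{T_a}$, and each sepset $I$ the table $B_L$. Then $B_H$ is the JSB.

Every $T_a$ performs UnifyBelief during CollectBelief, before it first sends, and every update of $T_a$ ends with UnifyBelief. By Proposition 5, each $T_a$ is therefore calibrated whenever it sends, and also at termination.

Consider an update of $T_a$ from $T_b$, and put $P=B_{T_b}$. Calibration gives $\beta_l=P^{\downarrow l}$. Each sepset of $L$ is the peer of exactly one linkage, so $\prod_l M_l=P^{\downarrow I}$ by Proposition 6. Hence the effect of step (i) is

$$B_{T_a}\leftarrow B_{T_a}\,P^{\downarrow I}/B_L,\qquad B_L\leftarrow P^{\downarrow I}. \tag{5}$$

Step (ii) preserves $B_{T_a}$ by Proposition 5. Comparing (5) with (3), we see that UpdateBelief is a pass in $H$. Thus CommunicateBelief is a sweep of $H$.

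Proposition 5, applied to $H$, shows that the JSB is preserved and gives the first two equations of (4). The third follows because each $T_a$ ends calibrated. All the tables in Definition 4 are now marginals of $J$, so $F$ is globally consistent. $\square$

The individual linkage tables are determined too. The last message over $L$ comes from a JT that is not changed afterwards. Hence $B_l^*=J^{\downarrow l}/J^{\downarrow q}$ when $l$ has peer $q$, and $B_l^*=J^{\downarrow l}$ at the root. By (4), these are the messages that either end would now compute.

## 6 Simplification gained from the new proof

In [9], Theorem 25 is derived from four properties of UpdateBelief (Proposition 20). These use the correctness of HUGIN propagation, which is cited, and three properties of AbsorbThroughLinkage (Proposition 17), which require an auxiliary notion called e-consistency. The interpretation of the messages rests on a separate chain of results about I-maps (Propositions 5, 8, 9 and 11 there), the first of which is stated without proof.

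Here, the I-map chain is replaced by one summation and one cancellation. The analysis of single linkages is replaced by the product (5), which also avoids the induction over linkages in [8, Theorem 4] and assumes nothing about the receiver. No separate argument is needed for the two phases on the hypertree. The longest step that remains is the HUGIN theorem, which the earlier proof also requires. This comparison is with the proofs in [8, 9]; we have not checked it against the exposition in [10].

Treating all linkages together also avoids a faulty step. Parts (2) and (3) of [9, Proposition 17] imply that if the receiving host agrees with a linkage beforehand, then the two hosts agree on that linkage after AbsorbThroughLinkage. This can fail. Let $T_a$, $T_b$ and $L$ all have clusters $\{x,y\}$ and $\{y,z\}$, with binary variables. Let $T_a$ and $L$ represent the uniform distribution. Let $T_b$ be calibrated and represent independent variables, with $x,z$ uniform and $P(y=0)=3/4$. For $l=\{y,z\}$ with peer $\{y\}$, both $M_l$ and $B_l^*$ equal $1/2$. Absorption through $l$ changes nothing, so the hosts still disagree. The information about $y$ travels through the other linkage, and (5) accounts for it.

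We close this section with two remarks on the structural assumption. Neither is needed for the proof above.

First, derivability from both ends cannot simply be dropped. Keep the clusters of $T_a$ and $L$ as above, with all their tables equal to 1. Let $T_b$ be the single cluster $\{x,y,z\}$, whose table is the indicator of $x=z$. With $T_b$ as root, communication only multiplies this table by a positive constant. It is not a product of tables over $\{x,y\}$ and $\{y,z\}$, so it cannot agree with $B_L$.

Second, it is enough that $T_a$ and $T_b$ yield the same linkages, even if they connect them differently. In a JT, a set $A$ contained in $k\ge1$ clusters is contained in exactly $k-1$ sepsets, because those clusters form a subtree. Working from larger sets to smaller ones, these counts determine the multiplicity of every sepset. The formula of Proposition 6 is therefore the same for both trees, and either may serve as $L$.

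## 7 Belief initialization

When an MSBN is compiled, each conditional probability table is multiplied into one cluster, and all other factors are positive constants [9, Section 8]. The JSB is then proportional to the joint probability distribution. Entering an observation multiplies one cluster table, and hence the JSB, by the indicator of that observation. UnifyBelief and CommunicateBelief preserve the JSB. Equation (4) thus gives the following.

**Corollary 10** *Let an LJFBU be compiled in this way, and let the evidence entered so far have positive probability. After CommunicateBelief, every cluster table of every $T_a$ is proportional to the posterior distribution of its variables.*

With no evidence, this recovers Xiang's observation that CommunicateBelief also performs initialization.

## 8 Conclusion

When a calibrated JT sends through a linkage tree derived from it, the messages multiply to its marginal on the interface. This makes UpdateBelief a HUGIN pass and CommunicateBelief a HUGIN sweep. Global consistency, invariance of the JSB and correctness of the local marginals then follow together from the induction that justifies propagation in a single JT.

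## References

[1] S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika*, 70(3):567–578, 1983.

[2] A.P. Dawid. Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, 2:25–36, 1992.

[3] F.V. Jensen. *An Introduction to Bayesian Networks.* UCL Press, 1996.

[4] F.V. Jensen, S.L. Lauritzen, and K.G. Olesen. Bayesian updating in causal probabilistic networks by local computations. *Computational Statistics Quarterly*, 4:269–282, 1990.

[5] D. Madigan and K. Mosurski. An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika*, 77(2):315–319, 1990.

[6] G. Shafer. *Probabilistic Expert Systems.* SIAM, 1996.

[7] R.E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Computing*, 13(3):566–579, 1984.

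[8] Y. Xiang. Optimization of inter-subnet belief updating in multiply sectioned Bayesian networks. In *Proc. 11th Conf. on Uncertainty in Artificial Intelligence*, pages 565–573, 1995. arXiv:1302.4991.

[9] Y. Xiang. Belief updating in multiply sectioned Bayesian networks without repeated local propagations. *International J. Approximate Reasoning*, 23:1–21, 2000.

[10] Y. Xiang. *Probabilistic Reasoning in Multiagent Systems: A Graphical Models Approach.* Cambridge University Press, 2002.

[11] Y. Xiang and F.V. Jensen. Inference in multiply sectioned Bayesian networks with extended Shafer-Shenoy and lazy propagation. In *Proc. 15th Conf. on Uncertainty in Artificial Intelligence*, 1999. arXiv:1301.6749.

[12] Y. Xiang, D. Poole, and M.P. Beddoes. Multiply sectioned Bayesian networks and junction forests for large knowledge based systems. *Computational Intelligence*, 9(2):171–220, 1993.

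## Appendix: Abbreviations

JSB: joint system belief

JT: junction tree

LJFBU: linked junction forest of belief universes

MSBN: multiply sectioned Bayesian network
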